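\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rhat}{\widehat{R}_{\mathcal{S}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{On optimal spectral PAC-Bayesian reconstruction guarantees for VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derandomised PAC-Bayes bound of Ch\'erief-Abdellatif, Shi, Doucet and Guedj controls the test reconstruction loss of a variational autoencoder (VAE) through the squared distance travelled by its weights. We show that, under the same assumptions, an explicit positive function of the singular values of the perturbed weight updates can be subtracted from this bound. The complexity then grows logarithmically rather than quadratically in each large singular value, and it can be smaller by an unbounded factor. For wide layers and every spectrum of growing complexity, we prove that the new complexity is optimal, leading constant included, among spectral certificates valid for all bounded losses. For square updates of fixed rank, a phase transition determines when the original bound is sharp.
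\end{abstract}

\section{INTRODUCTION}

A Variational AutoEncoder (VAE, \citealp{KW}) maps an input to a random latent code and reconstructs the input from that code. Both maps are neural networks fitted to a finite sample, so one would like to certify that unseen inputs are reconstructed as well as training inputs.

\citet{CSDG} obtained such a certificate from PAC-Bayes theory. Their main result, Theorem 3.2 of their paper, concerns the learnt weights after a single Gaussian perturbation of variance $\sigma^2$. If training has moved a weight matrix by $\Delta$, that matrix contributes on average
$$
\frac{\|\Delta\|_F^2}{2\sigma^2}
$$
to the complexity term. The noise must be small for the perturbed VAE to resemble the learnt one, which makes this term large. Indeed, those authors report vacuous certificates when the weights are allowed to move far, although the observed generalisation gap stays small. We ask how much of the quadratic term is necessary.

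\textbf{Related work.}
Bounds for one draw from a posterior go back to \citet{Catoni} and \citet{BF}. \citet{CSDG} use the general form of \citet{Riv}, and \citet{HD} give versions based on the information density. \citet{Via} replace the density ratio by a R\'enyi divergence, which for Gaussians is again quadratic in $\Delta$. Tuning the prior variance \citep{DR} changes the leading term only when $\|\Delta\|_F^2/\sigma^2$ is at least of the order of the number of weights.

Later guarantees for VAEs work in the latent space. \citet{Mba} treat Lipschitz networks with a given decoder, and \citet{FF} treat discrete latent variables. \citet{LCG} derandomise under smoothness assumptions. These results concern different settings and are not directly comparable with ours.

It is well known that low rank reduces complexity. This appears in compression and covering bounds \citep{Arora,LAL}, which involve Lipschitz constants of the network, and in PAC-Bayes bounds for low-rank posteriors \citep{TS}. Orthogonally invariant heavy-tailed priors are used in matrix estimation by \citet{MK} and \citet{Dal}, and the latter obtains complexities of order rank times dimension times a logarithm. Our aim is to identify the exact leading term for every spectrum, and to attain it with a formula that can be evaluated.

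\textbf{Our approach.}
We keep the algorithm, the perturbation and the change of measure of \citet{Riv}, and we change the prior. Under the new prior, an unknown number of leading singular values are drawn freely, while the others are those of a smaller Gaussian matrix. Its density has a closed form. It comes from the factorisation of the eigenvalue density used for large deviations of extreme eigenvalues \citep{BDG}. For the converse, we view the perturbation as a Gaussian channel and use the random coding argument of \citet{Sha}. The main technical step shows that our single prior does asymptotically as well as a prior that knows the singular values of the update in advance.

\textbf{Summary of our contributions.}
We prove: i) a bound that is strictly smaller than that of \citet{CSDG} for every dataset of size at least $100$ and every draw of the noise (Theorem \ref{thm-main}); ii) a two-sided log-determinant estimate of the new complexity (Theorem \ref{thm-size}); iii) its asymptotic optimality, with constant one and no assumption on rank or aspect ratio (Theorem \ref{thm-opt}); iv) its limit for square updates of fixed rank (Theorem \ref{thm-phase}). Optimality is among bounds that, like the original one, use no property of the loss other than its range.

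\section{NOTATION AND BACKGROUND}

The dataset $\mathcal{S}=\{\mathbf{x}_1,\dots,\mathbf{x}_n\}$ consists of independent draws from a distribution $\mathcal{D}$. We write $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Singular values are listed in decreasing order.

\subsection{Variational AutoEncoders}

A VAE has an encoder $q_\phi(\mathbf{z}|\mathbf{x})$ and a decoder $p_\theta(\mathbf{x}|\mathbf{z})$, with weights $\omega=(\phi,\theta)$. As in \citet{CSDG}, the loss $\ell(\omega,\mathbf{x})$ is $-\E_{q_\phi(\mathbf{z}|\mathbf{x})}[\log p_\theta(\mathbf{x}|\mathbf{z})]$, truncated and rescaled to lie in $[0,1]$. Its averages over $\mathcal{D}$ and $\mathcal{S}$ are $R(\omega)$ and $\Rhat(\omega)$.

We list the weights of both networks as matrices $\omega=(W_1,\dots,W_L)$, which we call blocks. A bias vector is a block with one column. After transposing if necessary, $W_l$ has size $a_l\times b_l$ with $a_l\ge b_l$. Reference weights $\omega^0=(W_l^0)_l$ and noise levels $\sigma_l>0$ are chosen independently of $\mathcal{S}$. \citet{CSDG} take one noise level for the encoder and one for the decoder.

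An algorithm maps $\mathcal{S}$ to $\omega$, and $\Delta_l=W_l-W_l^0$ is its update. The perturbation $\varepsilon=(\varepsilon_l)_l$ is independent of $\mathcal{S}$ and has independent entries, those of $\varepsilon_l$ being $\mathcal{N}(0,\sigma_l^2)$. We denote by $\Pi^0$ the law of $\omega^0+\varepsilon$.

\subsection{The derandomised PAC-Bayes bound}

Let $\kl(q\|p)$ be the Kullback--Leibler divergence between Bernoulli laws, and set
$$
K_0=\sum_{l=1}^L\frac{\|\Delta_l+\varepsilon_l\|_F^2-\|\varepsilon_l\|_F^2}{2\sigma_l^2}.
$$
We quote the result to be improved with the arguments of $\kl$ ordered as in its proof.

\begin{thm}[\citealp{CSDG}]\label{thm-old}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal{S}$ and $\varepsilon$,
$$
\kl\big(\Rhat(\omega+\varepsilon)\|R(\omega+\varepsilon)\big)\le\frac{K_0+\log(2\sqrt n/\delta)}{n}.
$$
\end{thm}

\subsection{Elements from random matrix theory}

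Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Its singular values have the following density on $\{s_1>\dots>s_b>0\}$ \citep[Corollary 3.2.19, after taking square roots]{Mui}:
\begin{equation}\label{density}
f_{a,b}(s)=\prod_{i=1}^b\frac{A_i(s)\,e^{-s_i^2/2}}{c_i},
\qquad A_i(s)=s_i^{a-b}\prod_{j>i}(s_i^2-s_j^2),
\end{equation}
where
$$
c_i=\frac{2^{(a+b)/2-i}}{\sqrt{2\pi}}\,\Gamma\Big(\frac{a-i+1}{2}\Big)\Gamma\Big(\frac{b-i+1}{2}\Big).
$$
The product of the factors with $i>k$ in \eqref{density} is exactly $f_{a-k,b-k}(s_{k+1},\dots,s_b)$. Empty products equal one.

\section{SPECTRAL RECONSTRUCTION GUARANTEES FOR VAES}

For an $a\times b$ matrix $Y$ with distinct positive singular values $s$, define
\begin{equation}\label{def-E}
E_k(Y)=\prod_{i=1}^k\frac{c_i\,e^{s_i^2/2}}{(1+s_i)^2A_i(s)},
\qquad
\cE(Y)=\frac1e\sum_{k=0}^bE_k(Y).
\end{equation}
On the remaining null set of matrices, put $\cE=1/e$. The quantity $E_k(Y)$ measures the evidence that $k$ singular values of $Y$ are not due to noise. For weights $\tilde\omega=(\tilde W_l)_l$, let
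$$
\Lambda(\tilde\omega)=\log\bigg(1+\frac13\prod_{l=1}^L\cE\Big(\frac{\tilde W_l-W_l^0}{\sigma_l}\Big)\bigg)>0 .
$$
Our complexity term is
$$
K=K_0-\Lambda(\omega+\varepsilon).
$$

\begin{thm}\label{thm-main}
Let $n\ge100$ and $\delta\in(0,1)$. For any loss with values in $[0,1]$ and any algorithm, with probability at least $1-\delta$ over $\mathcal{S}$ and $\varepsilon$,
\begin{equation}\label{bound}
\kl\big(\Rhat(\omega+\varepsilon)\|R(\omega+\varepsilon)\big)\le\frac{K+\log(2\sqrt n/\delta)}{n}.
\end{equation}
Moreover, with probability at least $1-\delta$ over $\mathcal{S}$, every distribution $Q$ with $\KL(Q\|\Pi^0)<\infty$ satisfies
\begin{equation}\label{bound-avg}
\kl\big(\E_Q\Rhat\,\|\,\E_QR\big)\le\frac{\KL(Q\|\Pi^0)-\E_Q\Lambda+\log(2\sqrt n/\delta)}{n}.
\end{equation}
\end{thm}

All proofs are in the appendices.

Since $K<K_0$, inequality \eqref{bound} strictly improves Theorem \ref{thm-old} for the same perturbed VAE. Through Pinsker's inequality, \eqref{bound-avg} likewise improves the averaged bound that \citet[Theorem 3.1]{CSDG} use as a learning objective. No rank has to be chosen and no weight is truncated.

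The size of the improvement is described by
$$
\Psi=\sum_{l=1}^La_l\log\det\Big(I+\frac{\Delta_l^\top\Delta_l}{a_l\sigma_l^2}\Big).
$$

\begin{thm}\label{thm-size}
Fix the updates and let $1\le t\le\min_la_l/2$. With probability at least $1-(2L+2)e^{-t}$ over $\varepsilon$,
$$
\frac{\Psi}{48}-3t-1\;\le\;K\;\le\;10\,\Psi+L(t+1)+2 .
$$
\end{thm}

A singular value $\sigma d$ in a block with $a$ rows therefore costs order $a\log(1+d^2/a)$ in place of $d^2/2$. Dividing the noise levels by ten multiplies the mean of $K_0$ by one hundred, but adds at most $\sum_la_l\operatorname{rank}(\Delta_l)\log100$ to $\Psi$.

The constants in Theorem \ref{thm-size} are crude, but they do not enter the certificate. We now show that $K$ itself has the right constant. By a \emph{learning problem} we mean a data distribution on some space, a loss with values in $[0,1]$, and an algorithm. Given matrices $\Delta=(\Delta_l)_l$, we say that the problem \emph{has the spectrum of $\Delta$} if, for every dataset and every $l$, its $l$-th update has the same singular values as $\Delta_l$. The best possible certificate for this spectrum is
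\begin{multline*}
B^\star(\Delta,n,\delta)=\inf\Big\{B:\ \Prob\big[n\,\kl\big(\Rhat(\omega+\varepsilon)\|R(\omega+\varepsilon)\big)\le B\big]\ge1-\delta\\
\text{for every learning problem with the spectrum of }\Delta\Big\}.
\end{multline*}

\begin{thm}\label{thm-opt}
Fix $L$ and $\delta\in(0,1)$. Consider any sequence of block sizes, noise levels, updates and sample sizes $n\ge100$ such that $\min_la_l\to\infty$ and $\Psi/\log n\to\infty$. Then
$$
\frac{K+\log(2\sqrt n/\delta)}{B^\star(\Delta,n,\delta)}\longrightarrow1
\qquad\text{in probability over }\varepsilon .
$$
\end{thm}

The condition on $\Psi$ only says that the complexity dominates the confidence term. Ranks may be bounded, growing or full, and singular values may have any size.

Consider any bound on $n\,\kl$ that holds for all bounded losses and depends on the updates only through their singular values, for instance through ranks, Schatten norms or log-determinants. By definition it is at least $B^\star$, so \eqref{bound} is asymptotically at least as good. Now let the bound also depend on $\varepsilon$, and suppose it is unchanged when $\Delta_l$ and $\varepsilon_l$ are multiplied on the left and right by the same orthogonal matrices. For $\delta<1/2$, its median is at least $B^\star(\Delta,n,\delta+1/2)$, to which the theorem also applies. This covers Theorem \ref{thm-old}, its R\'enyi and tuned-variance versions, and the density-ratio bound of every prior that is invariant under these rotations of the updates.

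For square blocks and fixed rank, the optimal complexity has a simple limit.

\begin{thm}\label{thm-phase}
Consider one $h\times h$ block with an update of fixed rank $r$. Suppose that its nonzero singular values $\sigma d_1,\dots,\sigma d_r$ satisfy $d_i^2/h\to\lambda_i\in(0,\infty)$ as $h\to\infty$. Then, in probability,
$$
\frac{K_0}{h}\to\sum_{i=1}^r\frac{\lambda_i}{2},
\qquad
\frac Kh\to\sum_{i=1}^r\psi(\lambda_i),
\qquad
\psi(\lambda)=\begin{cases}\lambda/2,&\lambda\le1,\\ \log\lambda+1/(2\lambda),&\lambda>1.\end{cases}
$$
\end{thm}

We have $\psi(\lambda)<\lambda/2$ for $\lambda>1$. Hence, in this regime and when $\log n=o(h)$, Theorem \ref{thm-old} is asymptotically sharp if and only if every $\lambda_i\le1$. This is the threshold at which a singular value separates from the noise \citep{BBP,BN}. Limits of this kind are known for spherical integrals and for the mutual information of spiked matrices \citep{BG,Mio}, and we do not claim $\psi$ as new. The point is that it gives the optimal certificate and that \eqref{def-E} attains it.

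The certificate is computed in three steps:
\begin{enumerate}
\item[(i)] Choose $\omega^0$, possibly on separate data, and train the VAE with any objective.
\item[(ii)] Draw $\varepsilon$ and compute the singular values of each $(\Delta_l+\varepsilon_l)/\sigma_l$.
\item[(iii)] Evaluate \eqref{def-E} on a logarithmic scale, in $O(b_l^2)$ operations per block, and invert $\kl$ in \eqref{bound}.
\end{enumerate}

\section{ILLUSTRATIONS}

The following comparisons are calculations, not training experiments.

\textbf{A layer of moderate width.} \citet{CSDG} use hidden layers of size $400\times400$ and noise level $\sigma=0.01$. Consider one such block, with an update whose five nonzero singular values equal $2$. The best isotropic Gaussian prior centred at $\omega^0$ has divergence $\frac{ab}{2}\log(1+\|\Delta\|_F^2/(ab\sigma^2))$, even when the tuning of its variance is not charged. The complexity terms are as follows.
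\begin{center}
\begin{tabular}{lr}
\hline
R\'enyi divergence of order two & $200{,}000$\\
Theorem \ref{thm-old} (mean of $K_0$) & $100{,}000$\\
Best isotropic Gaussian prior & $\approx64{,}900$\\
Theorem \ref{thm-main} & $<12{,}400$\\
\hline
\end{tabular}
\end{center}
The last line holds with probability at least $1-e^{-200}$. It follows from inequality \eqref{pointwise} below with $k=5$ and $u_i=260$.

\textbf{A polynomial separation.} Take an $h\times h$ update of rank one with $\|\Delta\|_F=\sigma h$, and $n=\lceil h^{3/2}\rceil$. The first three complexities above are of order $h^2$, so the corresponding bounds on $\kl$ diverge. By Theorem \ref{thm-size}, the right-hand side of \eqref{bound} is $O(h^{-1/2}\log h)$ with probability tending to one.

\section{CONCLUSION}

The squared distance in the PAC-Bayes reconstruction bound can be replaced by a smaller, computable function of the singular values, with no further assumption on the VAE. For wide layers this function is optimal to first order among spectral certificates for bounded losses.

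The learning problems in our lower bound use general bounded losses, and we do not claim that they are realised by a given network architecture. Further first-order gains may therefore come from the architecture, from the singular vectors, or from non-isotropic noise. How large $\Lambda$ is for VAEs trained on real data remains to be measured.

\appendix

\section{PROOF OF THEOREM \ref{thm-main}}

By \eqref{density} and \eqref{def-E}, if $Y$ has singular values $s$, then
$$
E_k(Y)f_{a,b}(s)=f_{a-k,b-k}(s_{k+1},\dots,s_b)\prod_{i\le k}(1+s_i)^{-2}.
$$
Integrate over ordered $s$ and drop the constraint $s_k>s_{k+1}$. Since $(1+s)^{-2}$ is a probability density on $(0,\infty)$, we get $\E[E_k(G)]\le1/k!$. Thus $\E[\cE(G)]\le1$, and independence of the blocks gives $\E_{\Pi^0}e^\Lambda\le4/3$.

Write $\Phi(\tilde\omega)=n\,\kl(\Rhat(\tilde\omega)\|R(\tilde\omega))$. For fixed $\tilde\omega$, \citet[Theorem 1]{Mau} shows that
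$$
\E_{\mathcal{S}}\,e^{\Phi(\tilde\omega)}\le e^{1/(12n)}\sqrt{\pi n/2}+2 .
$$
This is at most $\frac32\sqrt n$ when $n\ge100$. As $\Lambda$ does not depend on $\mathcal{S}$,
\begin{equation}\label{moment}
\E_{\mathcal{S}}\E_{\Pi^0}\,e^{\Phi+\Lambda}\le2\sqrt n .
\end{equation}
Given $\mathcal{S}$, the density of the law of $\omega+\varepsilon$ with respect to $\Pi^0$, evaluated at $\omega+\varepsilon$, is $e^{K_0}$. So the left-hand side of \eqref{moment} equals $\E_{\mathcal{S},\varepsilon}\,e^{\Phi(\omega+\varepsilon)-K}$, and Markov's inequality gives \eqref{bound}.

Markov's inequality also gives $\E_{\Pi^0}e^{\Phi+\Lambda}\le2\sqrt n/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan inequality yields $\E_Q[\Phi+\Lambda]\le\KL(Q\|\Pi^0)+\log(2\sqrt n/\delta)$ for all $Q$. Joint convexity of $\kl$ gives \eqref{bound-avg}. \qed

\section{PROOF OF THEOREM \ref{thm-size}}

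For a single block we drop the index $l$ and write
$$
M=\Delta/\sigma,\qquad G=\varepsilon/\sigma,\qquad Y=M+G .
$$
Let $d_i$ and $s_i$ be the singular values of $M$ and $Y$. Put $\Psi(M)=a\sum_i\log(1+d_i^2/a)$, so that $\Psi=\sum_l\Psi(M_l)$. By orthogonal invariance, the law of $K$ depends on $M$ only through the $d_i$, and we take $M$ rectangular diagonal. Given $k$, we split $M=M_0+T$, where $M_0$ keeps $d_1,\dots,d_k$. Note that
\begin{equation}\label{split}
K\le\log3+\sum_l\Big(\tfrac12\|Y_l\|_F^2-\tfrac12\|G_l\|_F^2-\log\cE(Y_l)\Big).
\end{equation}

\subsection{Upper bound}

We first show that, for any $k$ and any numbers $u_i\ge\max(s_i,\sqrt a)$,
\begin{equation}\label{pointwise}
\tfrac12\|Y\|_F^2-\tfrac12\|G\|_F^2-\log\cE(Y)
\le1+\tfrac12\|T\|_F^2+\langle T,G\rangle+\sum_{i\le k}\Big(a\log\frac{eu_i^2}{a}+2\log(1+u_i)\Big).
\end{equation}
The digamma function $(\log\Gamma)'$ is concave and integrates to $\log x$ over $[x,x+1]$, so its value at $x+1/2$ is at least $\log x$. Integrating gives $\Gamma(x+1/2)\ge\sqrt\pi(x/e)^x$ for $x\ge0$. With $\mu=a+b-2i$, log-convexity of $\Gamma$ then gives
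$$
c_i\ge(2\pi)^{-1/2}\,2^{\mu/2}\,\Gamma(\mu/4+1/2)^2\ge(\mu/2e)^{\mu/2},
$$
where $0^0=1$. Also $A_i(s)\le u_i^\mu$. The function $\mu\mapsto\frac\mu2\log(2eu_i^2/\mu)$ increases on $[0,2u_i^2]$, and $\mu\le2a\le2u_i^2$. Therefore $\log(A_i(s)/c_i)\le a\log(eu_i^2/a)$. By the Eckart--Young theorem, $\sum_{j>k}s_j^2\le\|T+G\|_F^2$. Substituting these bounds in $\log\cE\ge\log E_k-1$ proves \eqref{pointwise}.

Now take $k=\#\{i:d_i^2\ge a\}$. With probability at least $1-e^{-t}$ we have $\|G\|_{\op}\le\sqrt a+\sqrt b+\sqrt{2t}\le3\sqrt a$ \citep[Theorem II.13]{DS}, and we can then take $u_i=4d_i$. Writing $\lambda=d_i^2/a\ge1$ and using $a\ge2$, the $i$-th summand in \eqref{pointwise} is at most
$$
a\log(16e\lambda)+\log(25a\lambda)\le a\big(\tfrac32\log\lambda+5.8\big)\le10\,a\log(1+\lambda).
$$
With probability at least $1-e^{-t}$ we also have $\langle T,G\rangle\le\frac12\|T\|_F^2+t$. Finally, $\|T\|_F^2\le2a\sum_{i>k}\log(1+d_i^2/a)$. The right-hand side of \eqref{pointwise} is thus at most $10\Psi(M)+t+1$. By \eqref{split}, the upper bound holds with probability at least $1-2Le^{-t}$.

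\subsection{Lower bound}

Let $X=UMV^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. Let $\gamma$ be the standard Gaussian density and $P_M(y)=\E\gamma(y-X)$. Define the information density
$$
\iota=\sum_l\log\frac{\gamma(G_l)}{P_{M_l}(Y_l)}=K_0-\sum_l\log\frac{P_{M_l}(Y_l)}{\gamma(Y_l)}.
$$
By invariance, the joint law of $K$, $\iota$ and the singular values is the same for $Y=M+G$ as for $Y=X+G$, with independent rotations in different blocks. We use whichever form is convenient. In the second form $Y$ has density $P_M$, so
\begin{equation}\label{K-iota}
\E\,e^{\iota-K}=\E_{\Pi^0}e^\Lambda\le4/3 .
\end{equation}
We claim that
\begin{equation}\label{iota-lower}
\E\,e^{-\iota/2}\le e^{-\Psi/96}.
\end{equation}
It suffices to treat one block. By Cauchy--Schwarz, with $X'$ an independent copy of $X$,
$$
\E e^{-\iota/2}=\int\E\Big[\sqrt{\gamma(y-X)}\Big]\sqrt{P_M(y)}\,dy\le\Big(\E e^{-\|X-X'\|_F^2/8}\Big)^{1/2}.
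$$
The variable $\|X-X'\|_F^2$ has the law of $\sum_{i\le b}\|d_iU_i-y_i\|^2$, where $U_i$ and $y_i$ are the columns of $U$ and $MV$. Given $V,U_1,\dots,U_{i-1}$, the vector $U_i$ is uniform on the unit sphere of a space of dimension $m=a-i+1$. Its squared distance to a fixed line through the origin and $y_i$ stochastically dominates a variable $\beta$ with law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Multiplying $\beta$ by an independent $\chi^2_m$ variable gives a $\chi^2_{m-1}$ variable. For $i\le a/2$, Jensen's inequality therefore yields
$$
\E e^{-d_i^2\beta/8}\le\Big(1+\frac{d_i^2}{4m}\Big)^{-(m-1)/2}\le\Big(1+\frac{d_i^2}{4a}\Big)^{-a/4}\le\Big(1+\frac{d_i^2}{a}\Big)^{-a/16}.
$$
The indices $i\le\min(b,a/2)$ account for at least a third of $\Psi(M)$. Discarding the others and conditioning successively proves \eqref{iota-lower}.

By Markov's inequality, \eqref{iota-lower} and \eqref{K-iota} give $\iota\ge\Psi/48-2t$ and $K\ge\iota-t-1$, each with probability at least $1-e^{-t}$. \qed

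\section{PROOF OF THEOREM \ref{thm-opt}}

The main step is to show that $K\le\iota+o_P(\Psi)$. This means comparing $\cE$ with the likelihood ratio $P_M/\gamma$, which uses the true spectrum.

\subsection{A deterministic comparison}

Let $M_0$ have rank at most $k\le b$. Put $X_0=UM_0V^\top$ and
$$
P^\flat(y)=\E\big[\gamma(y-X_0)\,\mathbf{1}\{\|y-X_0\|_{\op}\le4\sqrt a\}\big].
$$

\begin{lem}\label{lem-compare}
Let $y$ have distinct positive singular values $s$, and let $1\le\tau\le\sqrt a$. If $k<b$, assume that the set
$$
\mathcal{T}=\{t_1>\dots>t_{b-k}>0:\ |t_j-s_{k+j}|\le\tau\text{ for all }j\}
$$
has probability at least $1/2$ under $f_{a-k,b-k}$. Then
$$
\frac{P^\flat(y)}{\gamma(y)}\le2\,k!\;e^{18k\tau\sqrt a}\,E_k(y)\prod_{i\le k}(1+s_i)^2 .
$$
\end{lem}

\begin{proof}
We show that a large value of $P^\flat(y)$ forces $P_{M_0}$ to have a large total mass. By invariance, take $y=\operatorname{diag}(s)$. We may assume $P^\flat(y)>0$, and then $s_{k+1}\le4\sqrt a$ by Weyl's inequality if $k<b$.

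For $1>v_1>\dots>v_k>0$ and $t\in\mathcal{T}$, let
$$
s'=(s_1+\tau+v_1,\dots,s_k+\tau+v_k,\ t_1,\dots,t_{b-k}),\qquad y'=\operatorname{diag}(s').
$$
When $k=b$ there is no variable $t$. The vector $s'$ is decreasing, and
\begin{equation}\label{monotone}
A_i(s')\ge A_i(s)\qquad\text{for }i\le k .
\end{equation}
Indeed, for $i<j\le k$ both $s_i-s_j$ and $s_i+s_j$ increase. For $j>k$ we have $(s_i')^2-(s_j')^2\ge(s_i+\tau)^2-(s_j+\tau)^2\ge s_i^2-s_j^2$.

Let $x$ be a matrix of rank at most $k$ with $\|y-x\|_{\op}\le4\sqrt a$, and set $\rho=\sum_{j>k}((s_j')^2-s_j^2)$. Then
$$
\|y'-x\|_F^2-\|y-x\|_F^2=\rho+\sum_{i\le k}\big[2(s_i'-s_i)(s_i-x_{ii})+(s_i'-s_i)^2\big]-2\sum_{j>k}(s_j'-s_j)x_{jj}.
$$
The first sum is at most $k(16\tau\sqrt a+4\tau^2)\le20k\tau\sqrt a$. Deleting the first $k$ rows and columns of $x$ leaves a matrix of rank at most $k$ and operator norm at most $8\sqrt a$. Its nuclear norm bounds $\sum_{j>k}|x_{jj}|$, so the last term is at most $16k\tau\sqrt a$. Averaging over $x=X_0$ gives
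$$
P_{M_0}(y')\ge P^\flat(y)\,e^{-\rho/2-18k\tau\sqrt a}.
$$
Under $P_{M_0}$, the singular values have density $f_{a,b}(s')P_{M_0}(y')/\gamma(y')$ at $s'$. By the last display, \eqref{density} and \eqref{monotone}, this density is at least
$$
f_{a-k,b-k}(t)\;e^{-18k\tau\sqrt a}\;\frac{P^\flat(y)}{\gamma(y)}\prod_{i\le k}\frac{A_i(s)e^{-s_i^2/2}}{c_i}.
$$
Its integral over $(v,t)$ is at most one. The range of $v$ has volume $1/k!$, and $\mathcal{T}$ has probability at least $1/2$. The result follows from \eqref{def-E}.
\end{proof}

\subsection{The bulk of the spectrum}

The next lemma verifies the assumption of Lemma \ref{lem-compare}.

\begin{lem}\label{lem-bulk}
Let $a\to\infty$ and $b/a\to\kappa\in[0,1]$. Suppose that $k=o(b)$, $\|T\|_F^2=o(ab)$ and $\|T\|_{\op}^2\le\alpha a$ for a fixed $\alpha\in(0,1)$. With probability tending to one, $Y$ satisfies the assumption of Lemma \ref{lem-compare} with $\tau=\alpha\sqrt a$.
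\end{lem}

\begin{proof}
Let $g\in\mathbb{R}^a$ and $g'\in\mathbb{R}^b$ be independent standard Gaussian vectors. We use the comparison inequalities of Slepian and \citet{Gor} in the following standard form. For a deterministic $a\times b$ matrix $C$ and any real $z$, with $v$ ranging over unit vectors,
\begin{align*}
\Prob\big[s_1(C+G)>z\big]&\le2\,\Prob\big[\max_v\|Cv+g\|+\|g'\|\ge z\big],\\
\Prob\big[s_b(C+G)<z\big]&\le2\,\Prob\big[\min_v\|Cv+g\|-\|g'\|\le z\big].
\end{align*}
They come from comparing $u^\top Gv+\zeta$, where $\zeta$ is an independent standard normal, with $\langle g,u\rangle+\langle g',v\rangle$.

We have $\|T^\top g\|=O_P(\|T\|_F)=o_P(a)$, so $\max_v\|Tv+g\|^2\le(1+\alpha)a+o_P(a)$. Let $\bar g$ be the projection of $g$ on the last $a-k$ coordinates. Taking the inner product with $\bar g/\|\bar g\|$ gives
$$
\min_v\|Mv+g\|\ge\|\bar g\|-\|T^\top g\|/\|\bar g\|=\sqrt a-o_P(\sqrt a).
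$$
Since $s_{k+1}(Y)\le s_1(T+G)$, we obtain
\begin{equation}\label{edges}
1-\sqrt\kappa-o_P(1)\le\frac{s_b(Y)}{\sqrt a}\le\frac{s_{k+1}(Y)}{\sqrt a}\le1+\sqrt\kappa+\frac\alpha2+o_P(1).
\end{equation}
Let $t\sim f_{a-k,b-k}$ be independent of $Y$. The numbers $t_j/\sqrt a$ satisfy the same bounds without $\alpha/2$. We claim that
\begin{equation}\label{close}
\max_j|t_j-s_{k+j}(Y)|\le(\alpha/2+o_P(1))\sqrt a .
\end{equation}
For $\kappa=0$ this is immediate. For $\kappa>0$, the matrix $Y/\sqrt a$ differs from $G/\sqrt a$ by a matrix of rank $o(b)$ plus a matrix of squared Frobenius norm $o(b)$. By the inequalities of Weyl and Mirsky, neither changes the limiting law of the singular values. So the empirical laws of $(s_{k+j}/\sqrt a)_j$ and $(t_j/\sqrt a)_j$ both converge in probability to the Marchenko--Pastur law for singular values.

That law has a positive density on $(1-\sqrt\kappa,1+\sqrt\kappa)$ and no mass elsewhere, so its quantile function is continuous on $[0,1]$. Both empirical quantile functions converge to it uniformly on compact subsets of $(0,1)$. Near the endpoints, they are controlled by monotonicity and the edge bounds \eqref{edges}. This proves \eqref{close}. Hence $\Prob[t\in\mathcal{T}]\to1$, and Markov's inequality shows that $\Prob[t\in\mathcal{T}\mid Y]\ge1/2$ with probability tending to one.
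\end{proof}

\subsection{Adaptation to every spectrum}

\begin{lem}\label{lem-adapt}
Under the assumptions of Theorem \ref{thm-opt}, $K-\iota=o_P(\Psi)$.
\end{lem}

\begin{proof}
By \eqref{K-iota}, $K\ge\iota-O_P(1)$. By \eqref{split}, it remains to show for each block and each fixed $\eta\in(0,1)$ that, with probability tending to one,
\begin{equation}\label{goal}
\log\frac{P_M(Y)}{\gamma(Y)}\le\log\cE(Y)+60\eta\Psi .
\end{equation}
Here $\Psi\ge\Psi(M)$ is the total over all blocks. It suffices to prove this along a further subsequence of any subsequence. We may therefore assume that $b/a$ converges, and that $\Psi/(ab)$ either stays bounded away from zero or tends to zero.

\emph{Step 1: choice of $k$ and $\tau$.} In the first case take $k=b$ and $\tau=1$. Then $T=0$, $k=O(\Psi/a)$ and $k\tau\sqrt a=o(\Psi)$.

In the second case, let $\alpha_j=\eta2^{-j}$ and $k_j=\#\{i:d_i^2>\alpha_ja\}$ for $1\le j\le\lceil1/\eta\rceil$. Summing a geometric series for each $i$ gives
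$$
\sum_jk_j\alpha_j\le2\sum_i\min(d_i^2/a,1)\le3\Psi/a .
$$
So some pair $(k,\alpha)=(k_j,\alpha_j)$ satisfies $k\alpha a\le3\eta\Psi$. Along a subsequence, $\alpha$ is constant. Then
$$
k=O(\Psi/a)=o(b),\qquad\|T\|_{\op}^2\le\alpha a,\qquad\|T\|_F^2\le2\Psi=o(ab).
$$
Take $\tau=\alpha\sqrt a$, so that Lemma \ref{lem-bulk} applies.

In both cases, eventually $k\tau\sqrt a\le3\eta\Psi$, and Lemma \ref{lem-compare} applies to $Y$ with probability tending to one. When $\|G\|_{\op}\le3\sqrt a$, we have $(1+s_i)^2\le(4\sqrt a+d_i)^2\le17a(1+d_i^2/a)$. Consequently
$$
\log(2\,k!)+2\sum_{i\le k}\log(1+s_i)\le\log2+k\log(17a^2)+\Psi/a=o(\Psi).
$$
Thus, with probability tending to one,
\begin{equation}\label{step1}
\log\frac{P^\flat(Y)}{\gamma(Y)}\le\log\cE(Y)+55\eta\Psi .
\end{equation}

\emph{Step 2: removing the small singular values.} Write $Y=X_0+X_1+G$, with $X_0=UM_0V^\top$ and $X_1=UTV^\top$. Let $F$ consist of the first $k$ columns of $U$ and of $V$, and let $p_F$ be the density of $Y$ given $F$. Note that $F$ determines $X_0$. If $X_1'$ is a conditionally independent copy of $X_1$ given $F$, a Gaussian integral gives
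\begin{equation}\label{second}
\E\,\frac{p_F(Y)}{\gamma(Y-X_0)}=\E\,e^{\langle X_1,X_1'\rangle}.
\end{equation}
This equals one in the first case. In the second, identify $T$ with its lower block of size $(a-k)\times(b-k)$. Then $\langle X_1,X_1'\rangle$ has the law of $\langle U',TV'T^\top\rangle$, where $U'$ and $V'$ are independent Haar matrices of orders $m=a-k$ and $b-k$.

We recall the standard estimate $\E e^{\langle U',C\rangle}\le\exp(3\|C\|_F^2/(2m))$. To see it, write an $m\times m$ standard Gaussian matrix in polar form as $U'S$, with $S$ independent of $U'$ and $\E S=\xi I$. We have $\E\operatorname{tr}S^2=m^2$ and $\E\operatorname{tr}S^4\le3m^3$, so H\"older's inequality gives $\xi^2\ge m/3$. Jensen's inequality then gives $\E e^{\langle U',C\rangle}\le\E e^{\langle U'S,C\rangle/\xi}=e^{\|C\|_F^2/(2\xi^2)}$.

Now $\|TV'T^\top\|_F^2\le2\alpha a\Psi$, $\alpha\le\eta/2$, and eventually $m\ge a/2$. So \eqref{second} is at most $e^{3\eta\Psi}$. It follows that the event
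$$
\mathcal{A}=\big\{p_F(Y)\le e^{4\eta\Psi}\gamma(Y-X_0),\ \ \|Y-X_0\|_{\op}\le4\sqrt a\big\}
$$
has probability tending to one. By Markov's inequality and Bayes' formula, with probability tending to one,
$$
\frac12\le\Prob[\mathcal{A}\mid Y]\le e^{4\eta\Psi}\,\frac{P^\flat(Y)}{P_M(Y)}.
$$
Together with \eqref{step1}, this proves \eqref{goal}.
\end{proof}

\subsection{End of the proof}

From now on $X$, $G$ and $Y=X+G$ denote the tuples of all blocks, and $P$ is the density of $Y$. Let $\cI=\E\iota$ be the mutual information between $X$ and $Y$. By \eqref{iota-lower} and Jensen's inequality, $\cI\ge\Psi/48\to\infty$.

\emph{Concentration.} For fixed $X$, the gradient of $\iota$ with respect to $G$ is $X-\E[X\mid Y]$, and the law of $\iota$ does not depend on $X$. Let $\mathrm{mmse}(u)=\E\|X-\E[X\mid\sqrt uX+G]\|_F^2$. This function is nonincreasing, and $\cI=\frac12\int_0^1\mathrm{mmse}(u)\,du$ \citep{GSV}. The Gaussian Poincar\'e inequality gives
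$$
\operatorname{Var}\iota\le\mathrm{mmse}(1)\le2\cI .
$$
Hence $\iota/\cI\to1$ in probability, and $K/\cI\to1$ by Lemma \ref{lem-adapt}. Since $\log n=o(\cI)$, it remains to prove that $B^\star/\cI\to1$. Fix $\eta\in(0,1/3)$.

\emph{Upper bound on $B^\star$.} In every problem with the spectrum of $\Delta$, the variable $K$ has the same law. By Theorem \ref{thm-main} at level $\delta/2$, the quantity $n\,\kl$ exceeds $(1+\eta)\cI+\log(4\sqrt n/\delta)$ with probability at most $\delta/2+o(1)$, uniformly over these problems. So $\limsup B^\star/\cI\le1+\eta$.

\emph{Lower bound on $B^\star$.} Draw $N=\lceil e^{(1-2\eta)\cI}\rceil$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$. Let $\hat\jmath(y)$ be the first index $j$ such that $\gamma(y-X^{(j)})>e^{(1-\eta)\cI}P(y)$, or $1$ if there is none. For $J$ uniform on $\{1,\dots,N\}$, Markov's inequality applied to each wrong index gives
$$
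\Prob\big[\hat\jmath(X^{(J)}+G)\ne J\big]\le\Prob\big[\iota\le(1-\eta)\cI\big]+Ne^{-(1-\eta)\cI}\to0 .
$$
Fix values of $X^{(1)},\dots,X^{(N)}$ whose error probability is at most this average.

Let $\mathcal{D}$ be uniform on $[0,1]^N$, and define $p$ by $(1-p)^n=e^{-(1-3\eta)\cI}$. For weights $\tilde\omega$, let $y=((\tilde W_l-W_l^0)/\sigma_l)_l$ and
$$
\ell(\tilde\omega,\mathbf{x})=\mathbf{1}\{x_{\hat\jmath(y)}\le p\}.
$$
Then $R(\tilde\omega)=p$ for all $\tilde\omega$. The algorithm selects the coordinate $J$ that maximises $\min_{i\le n}x_{i,J}$ and outputs $W_l=W_l^0+\sigma_lX_l^{(J)}$. This problem has the spectrum of $\Delta$. The index $J$ is uniform and independent of the noise, and
$$
\Prob\big[\min_ix_{i,J}\le p\big]=\big(1-e^{-(1-3\eta)\cI}\big)^N\le\exp(-e^{\eta\cI})\to0 .
$$
So $\Rhat(\omega+\varepsilon)=0$ with probability tending to one, and on this event $n\,\kl(0\|p)=(1-3\eta)\cI$. Therefore $\liminf B^\star/\cI\ge1-3\eta$. Letting $\eta\to0$ completes the proof. \qed

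\section{PROOF OF THEOREM \ref{thm-phase}}

The limit of $K_0/h$ follows from $K_0=\frac12\|M\|_F^2+\langle M,G\rangle$.

By the Gaussian case of \citet{BN}, for $i\le r$ the ratio $s_i/\sqrt h$ converges in probability to $z_i=\sqrt{\lambda_i}+1/\sqrt{\lambda_i}$ if $\lambda_i>1$, and to $z_i=2$ otherwise. Moreover $s_{r+1}/\sqrt h\to2$, and the empirical law of the $s_j/\sqrt h$ tends to the quarter-circle law $\nu$ on $[0,2]$. For $z\ge2$, set
$$
H(z)=\frac{z^2}{2}-1-\int\log(z^2-x^2)\,d\nu(x).
$$
The integral is twice the logarithmic potential of the semicircle law. At $z=\sqrt\lambda+1/\sqrt\lambda$ with $\lambda\ge1$, it equals $\log\lambda+1/\lambda$. Thus $H$ is continuous, $H(2)=0$, and $H(z_i)=\lambda_i/2-\psi(\lambda_i)$ for every $i\le r$.

Fix $\eta\in(0,1)$. Obtain $\tilde Y$ from $Y$ by adding $\eta_i\sqrt h$ to $s_i$ for $i\le r$, where $\eta_i=\eta(r+1-i)/r$. The top $r$ singular values of $\tilde Y$ are separated from each other and from the rest by at least $\eta\sqrt h/r$. Stirling's formula gives $\log c_i=h\log h-h+O(\log h)$. Hence, in probability,
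\begin{equation}\label{limit}
\frac1h\log E_r(\tilde Y)\to\sum_{i\le r}H(z_i+\eta_i).
\end{equation}

The remaining statements hold with probability tending to one, and $C$ denotes constants that do not depend on $\eta$ or $h$. The shift increases each $A_i$ with $i\le r$, so $E_r(Y)\ge e^{-C\eta h}E_r(\tilde Y)$. By \eqref{split},
$$
K\le K_0-\log E_r(\tilde Y)+C\eta h .
$$

For the reverse inequality, take $k=r$ and $M_0=M$. We have $\Prob[\|Y-X\|_{\op}\le3\sqrt h\mid Y]\ge1/2$. If $x$ is a rotation of $M$ with $\|Y-x\|_{\op}\le3\sqrt h$, then $\|\tilde Y-x\|_{\op}\le4\sqrt h$ and $|\langle x,\tilde Y-Y\rangle|\le\|M\|_*\eta\sqrt h\le C\eta h$. By Bayes' formula,
$$
\frac{P_M(Y)}{\gamma(Y)}\le2e^{C\eta h}\,\frac{P^\flat(\tilde Y)}{\gamma(\tilde Y)}.
$$
The matrices $Y$ and $\tilde Y$ share their last $h-r$ singular values. So Lemma \ref{lem-bulk}, with $T=0$ and $\alpha=\eta$, allows us to apply Lemma \ref{lem-compare} to $\tilde Y$ with $\tau=\eta\sqrt h$. This gives $\iota\ge K_0-\log E_r(\tilde Y)-C\eta h$. By \eqref{K-iota}, the same lower bound holds for $K$ with a larger $C$.

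Combining the two inequalities with \eqref{limit} and letting $\eta\to0$, we conclude that $K/h\to\sum_i(\lambda_i/2-H(z_i))=\sum_i\psi(\lambda_i)$. \qed

\end{document}
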